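# LIPSCHITZ STABILITY AND OPTIMAL REGULARIZATION RATES IN $L^\gamma$ FOR ELLIPTIC LEAST-SQUARES PROBLEMS WITH INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares problems with pointwise inequality constraints whose normal operator is elliptic of finite negative order. Examples are distributed and boundary control of elliptic equations and the inversion of the Radon transform. We prove that, for some small $\gamma\in(0,1)$, the constrained solution, whenever it exists, is a Lipschitz continuous function from $L^2$ to $L^\gamma$ of the unconstrained solution. Exponent and constant are independent of the bounds and of additional $L^1$ and Tikhonov terms. The constrained solution need not satisfy a source condition or a condition on its active set. For bounded constraints and smooth, not necessarily attainable targets, we deduce that filtering the data by Morozov's principle yields the rates of the linear theory in $L^\gamma$, without saturation. For the control problems, a matching worst-case lower bound holds if there is no $L^1$ term and the bounds leave room around zero. The main tool is an $L^\gamma$ substitute for the Brezis–Strauss inequality, valid for strongly elliptic pseudodifferential operators of every positive order. The Lipschitz estimate can fail for all $\gamma>1/2$.

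**Key words.** inequality constraints, non-attainable data, Lipschitz stability, discrepancy principle, Brezis–Strauss inequality

**AMS subject classifications.** 49K40, 49N45, 65J20, 35S05

## 1. Introduction

The subject of this article is the problem

$$
\left.\begin{aligned}
\text{Minimize}\quad&\frac12\|\mathcal Su-z\|_Y^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\\
\text{such that}\quad&u_a\le u\le u_b\quad\text{a.e. on }\Omega .
\end{aligned}\right\}\tag{$\mathbf P_\alpha$}
$$

Here $\mathcal S$ is a bounded linear operator from $L^2(\Omega)$ to a Hilbert space $Y$, the parameters $\alpha,\beta$ are non-negative, and the bounds may be infinite. We denote the solution by $u_\alpha(z)$. One wants to recover $u_0(z)$ from data $z_\delta$ with $\|z-z_\delta\|_Y\le\delta$.

Without constraints and with $\beta=0$, this task is well understood. If the solution $f$ lies in the range of $(\mathcal S^\star\mathcal S)^{\nu/2}$, the optimal rate is $\delta^{\nu/(\nu+1)}$, and it can be attained without knowing $\nu$, see [9]. Parts of this theory extend to convex constraints [16]. However, if no feasible $u$ attains the target, then $u_0(z)$ may have jumps even for very smooth $z$.

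D. and G. Wachsmuth [23] treated this situation by imposing a source condition on one part of $\Omega$ and the condition
$$\operatorname{meas}\{0<\big||p_0|-\beta\big|<\epsilon\}\le c\,\epsilon^\kappa$$
for the adjoint state $p_0$ on the rest. They also found a parameter choice rule for solutions that lie at the bounds everywhere, and left the general case open. Later work dealt with the necessity of these conditions [24], with discretization [22], and with semilinear equations [17]. For the mixed case, von Daniels [6] improved the $L^2$ regularization error to $O(\alpha^{\min(\kappa,1)/2})$.

All of these rates rest on properties of the unknown solution. Under weaker hypotheses one has growth and stability estimates for the states [5, 10]. The control is stable under all small linear perturbations of the objective only if it is bang-bang [8].

We compare the constrained problem directly with the unconstrained one. Suppose that $\mathcal S^\star\mathcal S$ is elliptic of order $-2m<0$ in the sense of Assumption 2.2. Our main result, Theorem 4.1, provides $\gamma\in(0,1)$ and $c$ such that

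$$\|u_\alpha(\mathcal Sf)-u_\alpha(\mathcal Sf')\|_{L^\gamma}\le c\,\|f-f'\|_{L^2}\qquad\text{for all }f,f'\in L^2(\Omega),\tag{1.1}$$

whenever both solutions exist. The same $\gamma$ and $c$ serve for all $\alpha,\beta\ge0$ and all measurable bounds. The functions $f,f'$ need be neither feasible nor smooth.

By (1.1), every $L^2$ error estimate for the unconstrained problem gives an $L^\gamma$ estimate of the same order for the constrained one: first regularize the data, then impose the constraints. For bounded constraints, and with a source condition on $f$ alone, the classical discrepancy principle therefore gives the rate $\delta^{\nu/(\nu+1)}$ for every $\nu>0$, whatever the structure of the solution (Theorem 5.2). For elliptic control problems with $\beta=0$ and bounds that leave room around zero, no method has a better worst-case order (Theorem 5.3). Thus, for this class of operators and targets, we answer the question of [23] by choosing the parameter of a data filter instead of $\alpha$. For unconstrained problems, two-step methods of this kind were studied in [11].

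The price is the quasi-norm, and the exponent $\gamma$ that we obtain is small. Some such loss is unavoidable, since the estimate of Theorem 4.1 is false for $\gamma>1/2$ already for the one-dimensional Poisson equation (Proposition 4.3). For bounded constraints we obtain Hölder estimates in $L^2$, which we do not claim to be sharp.

The differences $v$ of two solutions and $q$ of their adjoint states satisfy

$$Lq+v=g,\qquad v\,q\ge0,\tag{1.2}$$

where $L$ is elliptic of order $2m$. For the Dirichlet Laplacian, (1.2) implies $\|v\|_{L^1}\le\|g\|_{L^1}$. This is the inequality of Brezis and Strauss [3]. For $v=Vq$ with $V\geq0$ it is the $L^1$ maximal inequality for Schrödinger operators, see [1]. The underlying contractivity fails for differential operators of higher order [12], and the maximal inequalities known to us in that case restrict the potential, see e.g. [20]. We prove in Theorem 3.6 that (1.2) alone gives an $L^\gamma$ bound for $v$, for every order and in every dimension.

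The form of this bound recalls the $W^{2,\epsilon}$ estimate of Lin [14], see also [4], but no maximum principle is available here. The proof borrows three known devices: Caccioppoli inequalities with tails [7], the Marcinkiewicz integral [18], and a recursion over stopping cubes as in [13].

Section 2 contains the setting and examples. Section 3 is concerned with (1.2). The error estimates follow in Section 4, and the parameter choice in Section 5.

## 2. Problem setting and preliminary results

The set $\Omega$ is either a bounded Lipschitz domain in $\mathbb R^n$ or a closed (compact, without boundary) smooth Riemannian manifold of dimension $n\geq1$. The bounds $u_a,u_b:\Omega\to[-\infty,\infty]$ are measurable, and at least one $u\in L^2(\Omega)$ is feasible.

We write $\mathcal K=\mathcal S^\star\mathcal S$ and denote by $\Pi$ the orthogonal projection of $Y$ onto the closure of the range of $\mathcal S$. For $0<\gamma<1$ we set $\|v\|_{L^\gamma}=(\int_\Omega|v|^\gamma)^{1/\gamma}$. The $\gamma$-th power of this quantity satisfies the triangle inequality. Unless stated otherwise, the generic constant $c$ is independent of $\alpha,\beta,\delta$, the bounds, and the targets.

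### 2.1. Existence and optimality conditions

Problem $(\mathbf P_\alpha)$ is solvable if $\alpha>0$ or $u_a,u_b\in L^\infty(\Omega)$, and the solution is unique if $\mathcal S$ is injective. Let $j_x(t)=\frac\alpha2t^2+\beta|t|$ for $u_a(x)\le t\le u_b(x)$, and $j_x(t)=+\infty$ otherwise. Then $u$ is a solution if and only if the adjoint state $p=\mathcal S^\star(z-\mathcal Su)$ satisfies

$$p(x)\in\partial j_x(u(x))\quad\text{a.e. on }\Omega,\tag{2.1}$$

cf. [23, Section 2.1]. In particular, $u_\alpha(z)=u_\alpha(\Pi z)$.

**Lemma 2.1.** *Let $u,u'$ solve $(\mathbf P_\alpha)$ for the targets $z,z'$. Put $v=u-u'$ and $w=z-z'-\mathcal Sv$. Then $v\,\mathcal S^\star w\ge0$ a.e., and*
$$\|w\|_Y^2+\|\mathcal Sv\|_Y^2\le\|z-z'\|_Y^2 .$$

*Proof.* The function $\mathcal S^\star w$ is the difference of the adjoint states, so the first claim is the monotonicity of $\partial j_x$. Integration gives $(\mathcal Sv,w)_Y\ge0$, which implies the second. ∎

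### 2.2. Assumption on the operator

Let $\Psi^{s}$ be the class of pseudodifferential operators on $\mathbb R^n$ whose symbols satisfy
$$|\partial_x^\mu\partial_\xi^{\mu'}a(x,\xi)|\le c_{\mu,\mu'}(1+|\xi|)^{s-|\mu'|}.$$
We call $L\in\Psi^{2m}$ *strongly elliptic* if $\operatorname{Re}a(x,\xi)\ge c^{-1}|\xi|^{2m}-c$ for some $c>0$. We use the standard calculus, kernel estimates, local elliptic regularity and Gårding's inequality, see [19, Chapter VI] and [21].

**Assumption 2.2.** *For some real $m>0$ one of the following holds.*

1. *$\Omega$ is a closed manifold, and $\mathcal K$ is an injective classical elliptic pseudodifferential operator of order $-2m$.*
2. *$\Omega$ is a bounded Lipschitz domain. There are a strongly elliptic $L\in\Psi^{2m}$ and bounded linear operators $\mathcal E:Y\to L^2(\mathbb R^n)$ and $\mathcal R:Y\to L^2(\Omega)$ such that $(\mathcal Ew)|_\Omega=\mathcal S^\star w$ for all $w\in Y$, and*
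$$L\mathcal E\mathcal Su=u+\mathcal R\mathcal Su\quad\text{in }\Omega\qquad\text{for all }u\in L^2(\Omega).\tag{2.2}$$

In the first case, $\mathcal K:H^s(\Omega)\to H^{s+2m}(\Omega)$ is an isomorphism for all $s$. Its inverse $L$ is a classical elliptic operator with positive principal symbol, and (2.2) holds with $\mathcal E=\mathcal S^\star$ and $\mathcal R=0$. In both cases $\mathcal S$ is injective.

We measure perturbations of the target in the space
$$Z=\{\zeta\in Y:\ (L\mathcal E\zeta)|_\Omega\in L^2(\Omega)\},\qquad\|\zeta\|_Z=\|\zeta\|_Y+\|L\mathcal E\zeta\|_{L^2(\Omega)} .$$
By (2.2), $\|\mathcal Sg\|_Z\le c\|g\|_{L^2}$.

**Example 2.3 (distributed control).** Let $A=-\operatorname{div}(b\nabla\,\cdot\,)$. The matrix $b$ is symmetric, uniformly positive definite, and bounded on $\mathbb R^n$ together with all its derivatives. Let $Y=L^2(\Omega)$, and let $\mathcal S$ be the solution operator of the homogeneous Dirichlet problem. Then Assumption 2.2.2 holds with $m=2$, $L=A^2$, $\mathcal R=0$, and $\mathcal Ew$ the extension of $\mathcal S^\star w$ by zero. Here $\|\zeta\|_Z=\|\zeta\|_{L^2}+\|A\zeta\|_{L^2}\le c\|\zeta\|_{H^2(\Omega)}$.

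**Example 2.4 (boundary control).** Let $\Omega$ be the boundary of a smooth bounded domain $D\subset\mathbb R^{n+1}$, and let $Y=L^2(D)$. Let $y=\mathcal Su$ solve $-\Delta y+y=0$ with Dirichlet or Neumann datum $u$. By the calculus of [2], $\mathcal K$ is a classical operator with principal symbol $\frac12|\xi|^{-1}$ or $\frac12|\xi|^{-3}$, respectively. Assumption 2.2.1 holds with $m=1/2$ or $m=3/2$.

**Example 2.5 (tomography).** Let $n\ge2$, and let $\mathcal S$ be the Radon transform of functions supported in $\Omega$, with $Y=L^2(\mathbb S^{n-1}\times\mathbb R)$. The backprojection $\mathcal B$ satisfies $\mathcal B\mathcal S=c_n(-\Delta)^{-m}$ with $m=(n-1)/2$, and $\|u\|_{H^{-m}(\mathbb R^n)}\le c\|\mathcal Su\|_Y$, see [15].

Take $\chi,\psi\in C_c^\infty(\mathbb R^n)$ with $\chi=1$ near $\bar\Omega$, and $\psi$ radial with $\psi=1$ near $0$. Put $\mathcal E=\chi\mathcal B$ and $L=c_n^{-1}(1-\psi(D))(-\Delta)^m$. The operator $L\mathcal E\mathcal S-\mathrm{id}$ has a smooth kernel near $\bar\Omega\times\bar\Omega$, so
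$$\|L\mathcal E\mathcal Su-u\|_{L^2(\Omega)}\le c\|u\|_{H^{-m}(\mathbb R^n)}\le c\|\mathcal Su\|_Y .$$
Hence (2.2) defines a bounded operator $\mathcal R$ on the range of $\mathcal S$, which extends to $Y$.

## 3. An inequality for elliptic operators of arbitrary order

In Sections 3.1 and 3.2, $L\in\Psi^{2m}$ is strongly elliptic and $U\subset\mathbb R^n$ is open. The functions $q\in L^2(\mathbb R^n)$ and $v\in L^2(U)$ are real, $g\in L^2(U)$ is extended by zero, and

$$Lq+v=g,\qquad v\,q\ge0\qquad\text{in }U.\tag{3.1}$$

Elliptic regularity gives $q\in H^{2m}_{\rm loc}(U)$. All constants depend only on $n$, $m$ and $L$. We set
$$d=n+2m,\qquad\sigma=\tfrac12\min(m,1).$$

We use the maximum norm $|\cdot|$ on $\mathbb R^n$. Cubes are open and parallel to the axes. A cube $Q$ has center $x_Q$, side $\ell_Q$ and measure $|Q|$. Its concentric dilates are denoted by $tQ$, and $\langle\cdot\rangle_Q$ is the mean over $Q$. We call $Q$ *admissible* if $\ell_Q\le1$ and $2Q\subset U$. Dyadic subcubes of an admissible cube are admissible.

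### 3.1. Local estimates

To each cube we assign the number $\Lambda(Q)=\max(T(Q),G(Q))$, where
$$T(Q)=\int_{\mathbb R^n}\frac{|q(y)|}{(\ell_Q+|y-x_Q|)^{d}}\,dy,\qquad G(Q)=\sup_{\text{cubes }B\supset2Q}\langle|g|^2\rangle_B^{1/2}.$$

**Lemma 3.1.** *If $2Q'\subset2Q$, then $\Lambda(Q')\ge\Lambda(Q)$. If $Q'\subset Q$, then $\Lambda(Q')\le(3\ell_Q/\ell_{Q'})^d\Lambda(Q)$.*

*Proof.* The inclusion $2Q'\subset 2Q$ means $\ell_{Q'}+|x_{Q'}-x_Q|\le\ell_Q$. This gives the first claim for $T$, and for $G$ it is immediate.

Let $Q'\subset Q$ and $k=3\ell_Q/\ell_{Q'}$. Then $\ell_Q+|y-x_Q|\le k(\ell_{Q'}+|y-x_{Q'}|)$ for all $y$. Moreover, $B\supset2Q'$ implies $kB\supset2Q$. Hence $T(Q')\le k^dT(Q)$ and $G(Q')\le k^{n/2}G(Q)$. ∎

Fix $\eta\in C_c^\infty((-\frac12,\frac12)^n)$ with integral one, and put
$$\eta_Q(x)=\ell_Q^{-n}\eta\Big(\frac{x-x_Q}{\ell_Q}\Big),\qquad\omega_Q(x)=\ell_Q^\sigma\int_Q\frac{|q(x)-q(y)|}{|x-y|^{n+\sigma}}\,dy .$$
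The system (3.1) enters the argument only through the next lemma.

**Lemma 3.2.** *Every admissible cube satisfies*
$$\langle|q|\rangle_Q+\langle\omega_Q\rangle_Q\le c\,\ell_Q^{2m}\Lambda(Q),\tag{3.2}$$
$$\langle|v|\,|q|\rangle_Q\le c\,\ell_Q^{2m}\Lambda(Q)^2,\tag{3.3}$$
$$\Big|\int v\,\eta_Q\Big|\le c\,\Lambda(Q).\tag{3.4}$$

*Proof.* Write $\ell=\ell_Q$. Replace $q,v,g$ by $\ell^{-2m}q(x_Q+\ell\,\cdot)$, $v(x_Q+\ell\,\cdot)$ and $g(x_Q+\ell\,\cdot)$. This leaves $\Lambda$ unchanged and reduces the claims to $Q=(-\frac12,\frac12)^n$. If $\Lambda(Q)=0$, all three functions vanish. Otherwise we divide by $\Lambda(Q)$ and assume $\Lambda(Q)=1$.

The new symbol $\tilde a(x,\xi)=\ell^{2m}a(x_Q+\ell x,\xi/\ell)$ satisfies, uniformly in $\ell\le1$ and $x_Q$,
$$|\partial_x^\mu\partial_\xi^{\mu'}\tilde a|\le c_{\mu,\mu'}(\ell+|\xi|)^{2m-|\mu'|},\qquad\operatorname{Re}\tilde a\ge c^{-1}|\xi|^{2m}-c .$$
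Take $\psi\in C_c^\infty(\mathbb R^n)$ equal to one near $0$. Let $L_1$ and $L_2$ have the symbols $(1-\psi(\xi))\tilde a$ and $\psi(\xi)\tilde a$. Then $L_1\in\Psi^{2m}$ is strongly elliptic with uniform constants. Off the diagonal, its kernel is bounded by $c|x-y|^{-d}$.

Split the symbol of $L_2$ into dyadic pieces on which $\ell+|\xi|$ is comparable to $r$, where $\ell\le r\le c$. Each piece has a kernel bounded by $c\,r^d(1+r|x-y|)^{-d-1}$. Hence the kernel of $L_2$ is bounded by $c(1+|x-y|)^{-d}$. Since $T(Q)\le1$, we get $|L_2q|\le c$ on $2Q$.

For $j\geq0$ let $r_j=\frac34-2^{-j-2}$. Choose smooth $0\le\phi_j\le1$ with $\phi_j=1$ for $|x|\le r_j$, with $\phi_j=0$ for $|x|\ge\frac12(r_j+r_{j+1})$, and with $\|\phi_j\|_{C^k}\le c_k2^{jk}$. Put $q_j=\phi_jq$. The kernel bound gives $|L_1(q-q_{j+1})|\le c\,2^{jd}$ on the support of $\phi_j$. Therefore

$$\phi_jL_1q_{j+1}+\phi_jv=h_j,\qquad\|h_j\|_{L^2}\le c\,2^{jd}.\tag{3.5}$$

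Note also that $\|q_j\|_{H^{-n}}\le c\|q_j\|_{L^1}\le c$. Testing (3.5) for $j=0$ with $\eta$ proves (3.4).

Since $q_j=\phi_jq_{j+1}$, we can write (3.5) as
$$L_1q_j+\phi_jv=h_j+[L_1,\phi_j]q_{j+1}.$$
The commutator maps $H^{m-1}$ to $H^{-m}$, with norm at most $c\|\phi_j\|_{C^k}$ for some fixed $k$. We test with $q_j$ and use Gårding's inequality and $vq\ge0$. With $s=\max(m-1,0)$ and a constant $b>1$, we obtain
$$X_j:=\Big(\|q_j\|_{H^m}^2+\int\phi_j^2|v|\,|q|\Big)^{1/2}\le c\,b^j\big(1+\|q_{j+1}\|_{H^s}\big).$$
Interpolation between $H^{-n}$ and $H^m$ turns this into
$$1+X_j\le c\,b^j(1+X_{j+1})^\vartheta,\qquad\vartheta=\frac{s+n}{m+n}<1 .$$
Because $q\in H^m_{\rm loc}(2Q)$, the sequence $X_j$ grows at most exponentially. Thus $(1+X_j)^{\vartheta^j}\to1$, and iteration gives
$$1+X_0\le\prod_{j\ge0}(c\,b^j)^{\vartheta^j}\le c.$$
This proves (3.3). It also gives $\|q_0(\cdot+h)-q_0\|_{L^2}\le c|h|^{2\sigma}$, so that $\int_Q\omega_Q\le c\int_{|h|<1}|h|^{\sigma-n}dh\le c$. Together with $\|q_0\|_{L^1}\le c$ this is (3.2). ∎

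### 3.2. Decomposition of a cube

Estimate (3.4) controls $v$ at points where $\Lambda$ stays bounded on all scales. Estimate (3.3) controls $v$ where $|q|$ is bounded from below. We show that one of these situations occurs on a fixed portion of every cube.

**Lemma 3.3.** *There are constants $N>1$ and $c_1>0$ with the following property. Let $Q$ be admissible, and let $\lambda>0$ satisfy $\lambda\ge\Lambda(Q)$. Let $\mathcal P$ be the family of maximal dyadic subcubes $P$ of $Q$ with $\Lambda(P)>N\lambda$. Call $P\in\mathcal P$ heavy if*
$$\langle|q|\rangle_P\ge\lambda\,\ell_P^{2m}.$$
*Then:*

1. *$\Lambda(P)\le6^dN\lambda$ for all $P\in\mathcal P$.*
2. *$q=0$ and $|v|\le cN\lambda$ a.e. on $Q\setminus\bigcup\mathcal P$.*
3. *Either $|\bigcup\mathcal P|\le\frac34|Q|$, or the heavy cubes have total measure at least $c_1|Q|$.*

*Proof.* In this proof, $c$ is independent of $N$. Since $Q\notin\mathcal P$, each $P\in\mathcal P$ has a dyadic parent $\hat P\subset Q$, and $\Lambda(\hat P)\le N\lambda$. Lemma 3.1 gives the first claim. The second follows from (3.2) and (3.4) at Lebesgue points of $q$ and $v$.

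Assume now that $|\bigcup\mathcal P|>\frac34|Q|$. Suppose that $P\in\mathcal P$ has $G(P)>N\lambda$. Then $\langle|g|^2\rangle_B>N^2\lambda^2$ for some cube $B\supset2P$. If $\ell_B\ge2\ell_Q$, then $3B\supset2Q$, which is impossible once $N^2>3^n$. Hence $B\subset5Q$. By the weak type estimate for the maximal function, all such $P$ together have measure at most
$$cN^{-2}\lambda^{-2}\int_{5Q}|g|^2\le cN^{-2}|Q|.$$
For large $N$ this is at most $|Q|/8$.

Let $Q^\circ$ be the cube concentric with $Q$ of measure $\frac78|Q|$. Let $F$ be the set of points of $Q^\circ$ that lie in some $P\in\mathcal P$ with $T(P)>N\lambda$. Then $|F|\ge|Q|/2$. For $x\in F$, with $P$ the cube containing $x$, we have

$$N\lambda<T(P)\le2^d\int_{\mathbb R^n}\frac{|q(y)|}{(\ell_P+|x-y|)^d}\,dy .\tag{3.6}$$

If $y\notin Q$, then $\ell_Q+|y-x_Q|\le c|x-y|$. These points contribute at most $c\,T(Q)\le c\lambda$ to (3.6). By the second claim, points of $Q\setminus\bigcup\mathcal P$ contribute nothing.

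Let $y\in P'\in\mathcal P$. Since $\Lambda(\hat P)\le N\lambda<\Lambda(P')$, Lemma 3.1 shows that $2\hat P\not\subset2P'$. The cube $2\hat P$ lies within distance $3\ell_P$ of $x$. The cube $2P'$ contains all points within distance $\ell_{P'}/2$ of $y$. Consequently $|x-y|+3\ell_P\ge\ell_{P'}/2$, and so
$$\ell_{P'}+|x-y|\le6\,(\ell_P+|x-y|).$$
For large $N$, (3.6) therefore implies
$$N\lambda\le c\sum_{P'\in\mathcal P}\int_{P'}\frac{|q(y)|}{(\ell_{P'}+|x-y|)^d}\,dy\qquad\text{for }x\in F .$$
We integrate over $F$ and use $\int_{\mathbb R^n}(\ell+|x|)^{-d}dx=c\,\ell^{-2m}$. After fixing $N$ large enough, we arrive at
$$2\lambda|Q|\le\sum_{P\in\mathcal P}\ell_P^{-2m}\langle|q|\rangle_P\,|P| .$$
The cubes that are not heavy contribute at most $\lambda|Q|$. By (3.2) and the first claim, each heavy cube contributes at most $cN\lambda|P|$. This proves the third claim. ∎

From now on $N$ is fixed. In a heavy cube we cannot expect $q$ to stay away from zero on a whole subcube, because $H^m$ need not embed into $L^\infty$. The next lemma shows that the exceptions can be covered by cubes among which the small ones are rare.

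**Lemma 3.4.** *There is a constant $\theta\in\{2^{-1},2^{-2},\dots\}$ with the following property. In the situation of Lemma 3.3, each heavy cube $P$ contains a dyadic subcube $R$ of side $\theta\ell_P$, and there is a family $\mathcal F_R$ of disjoint dyadic subcubes of $R$, such that*

$$\sum_{R'\in\mathcal F_R}\Big(\frac{\ell_R}{\ell_{R'}}\Big)^{\sigma/2}|R'|\le\frac{|R|}2,\qquad\int_{R\setminus\bigcup\mathcal F_R}|v|\le c\,\lambda|P|.\tag{3.7}$$

*Proof.* Write $\omega=\omega_P$. Estimate (3.2), Lemma 3.3.1 and heaviness give $\langle\omega\rangle_P\le c_2\langle|q|\rangle_P$ with a constant $c_2$. Choose $\theta$ so small that
$$2^{n+2}c_2\,\theta^\sigma\sum_{i\ge0}2^{-i\sigma/2}\le\tfrac12 .$$
The mean of $|q|-\omega/(2c_2)$ over $P$ is at least $\frac12\langle|q|\rangle_P$. The same lower bound therefore holds for its mean over some dyadic subcube $R$ of side $\theta\ell_P$. With $k=\langle|q|\rangle_R$ it follows that
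$$k\ge\tfrac12\lambda\ell_P^{2m},\qquad\langle\omega\rangle_R\le2c_2k .$$
Let $\mathcal F_R$ consist of the maximal dyadic subcubes $R'$ of $R$ with
$$\langle\omega\rangle_{R'}>4c_2k\,(\ell_R/\ell_{R'})^{\sigma/2}.$$
Multiplying by $|R'|$ and summing gives the first estimate in (3.7).

For almost every $x\in R\setminus\bigcup\mathcal F_R$, the means of $|q|$ over the dyadic cubes $R=R_0\supset R_1\supset\cdots$ containing $x$ converge to $|q(x)|$. None of these cubes satisfies the stopping condition. Hence
$$
\begin{aligned}
\big|\langle|q|\rangle_{R_{i+1}}-\langle|q|\rangle_{R_i}\big|
&\le\frac{2^n}{|R_i|^2}\int_{R_i}\int_{R_i}|q(y)-q(y')|\,dy'\,dy\\
&\le2^n(\theta2^{-i})^\sigma\langle\omega\rangle_{R_i}\le2^{n+2}c_2\,\theta^\sigma2^{-i\sigma/2}\,k .
\end{aligned}
$$
By the choice of $\theta$ we obtain $|q(x)|\ge k/2\ge\frac14\lambda\ell_P^{2m}$. The second estimate in (3.7) now follows from (3.3) for the cube $P$. ∎

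**Proposition 3.5.** *There are $\gamma\in(0,\sigma/(2d)]$ and $c$ such that every admissible cube $Q_0$ satisfies*
$$\int_{Q_0}|v|^\gamma\le c\,\Lambda(Q_0)^\gamma\,|Q_0| .$$

*Proof.* A *marked cube* is a pair $(Q,\lambda)$ with $Q$ admissible, $\lambda>0$ and $\lambda\ge\Lambda(Q)$. Put $M=(18/\theta)^dN$. We define the successors of a marked cube $(Q,\lambda)$ with the help of Lemma 3.3.

If $|\bigcup\mathcal P|\le\frac34|Q|$, the successors are the pairs $(P,M\lambda)$ with $P\in\mathcal P$. Otherwise we apply Lemma 3.4 to every heavy cube, and the successors are:

- the cubes of $\mathcal P$ that are not heavy, with mark $M\lambda$;
- for each heavy $P$, its dyadic subcubes of side $\theta\ell_P$ other than $R$, with mark $M\lambda$;
- for each heavy $P$, the cubes $R'\in\mathcal F_R$, with mark $M\lambda(\ell_R/\ell_{R'})^d$.

By Lemmas 3.1 and 3.3.1, the successors $(Q_i,\lambda_i)$ are marked cubes. They are disjoint, and $\lambda_i\ge\lambda$. By Lemma 3.3.2 and (3.7), the integral of $|v|$ over $Q\setminus\bigcup_iQ_i$ is at most $c\lambda|Q|$. Hölder's inequality gives, for $0<\gamma<1$,

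$$\int_{Q\setminus\bigcup_iQ_i}|v|^\gamma\le c\,\lambda^\gamma|Q| .\tag{3.8}$$

Let $\varepsilon=\min(\frac14,\frac12c_1\theta^n)$. If $\gamma d\le\sigma/2$, then Lemma 3.3.3 and the first estimate in (3.7) yield, in both cases,
$$\sum_i\lambda_i^\gamma|Q_i|\le M^\gamma(1-\varepsilon)\,\lambda^\gamma|Q| .$$
Neither $M$ nor $\varepsilon$ depends on $\gamma$. We can therefore fix $\gamma\in(0,\sigma/(2d)]$ such that $M^\gamma(1-\varepsilon)\le1-\varepsilon/2$.

We may assume $\lambda_0:=\Lambda(Q_0)>0$. Starting from $(Q_0,\lambda_0)$, we take successors repeatedly. In the $k$-th generation, the sum of $\lambda^\gamma|Q|$ is at most $(1-\varepsilon/2)^k\lambda_0^\gamma|Q_0|$. All marks are at least $\lambda_0$, so the total measure of the $k$-th generation tends to zero. Hence the sets in (3.8), taken over all generations, cover $Q_0$ up to a null set. Summing (3.8) proves the claim. ∎

### 3.3. The global inequality

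**Theorem 3.6.** *Let $m>0$, and assume one of the following.*

1. *$\Omega=X$ is a closed manifold, and $L$ is a classical elliptic operator of order $2m$ on $X$ with positive principal symbol.*
2. *$\Omega$ is a bounded Lipschitz domain in $X=\mathbb R^n$, and $L\in\Psi^{2m}$ is strongly elliptic.*

*Then there are $\gamma\in(0,1)$ and $c$, depending only on $\Omega$ and $L$, such that*
$$\|v\|_{L^\gamma(\Omega)}\le c\,\big(\|g\|_{L^2(\Omega)}+\|q\|_{L^2(X)}\big)$$
*for all real $q\in L^2(X)$ and $v\in L^2(\Omega)$ and all $g\in L^2(\Omega)$ that satisfy $Lq+v=g$ and $vq\ge0$ in $\Omega$.*

*Proof.* We begin with the second case and take $U=\Omega$. Up to a null set, $\Omega$ is the disjoint union of the maximal admissible cubes of the standard dyadic grid. For $k\ge1$, those of side $2^{-k}$ lie within distance $c2^{-k}$ of $\partial\Omega$. Their total measure is thus at most $c2^{-k}$. The Cauchy–Schwarz inequality gives $\Lambda(Q)\le c\,\ell_Q^{-d}(\|g\|_{L^2}+\|q\|_{L^2})$. By Proposition 3.5,
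$$\int_\Omega|v|^\gamma\le c\,\big(\|g\|_{L^2}+\|q\|_{L^2}\big)^\gamma\sum_{k\ge0}2^{-k(1-\gamma d)} .$$
The series converges because $\gamma d\le1/4$.

In the first case, cover $\Omega$ by finitely many coordinate cubes $U$, each compactly contained in its chart. Let $\chi$ be a cut-off function in the chart that equals one near $\bar U$. Near the support of $\chi$, the operator $L$ agrees with a strongly elliptic $\tilde L\in\Psi^{2m}$ up to a smoothing operator. The kernel of $L$ is smooth off the diagonal. Hence

$$\tilde L(\chi q)=Lq+Wq\quad\text{in }U,\tag{3.9}$$

where $W$ maps $L^2(\Omega)$ continuously into $C^\infty(\bar U)$. We apply the second case on each $U$ to $\chi q$, $v$ and $g+Wq$, and take the smallest of the resulting exponents. ∎

## 4. Error estimates

### 4.1. Lipschitz stability

**Theorem 4.1.** *Let Assumption 2.2 hold. Then there are $\gamma\in(0,1)$ and $c$, depending only on $\Omega$ and the operators in that assumption, with the following property. Let $\alpha,\beta\ge0$ and the bounds be arbitrary. Let $z,z'\in Y$ be targets for which $(\mathbf P_\alpha)$ is solvable. If $z-z'\in Z$, then*

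$$\|u_\alpha(z)-u_\alpha(z')\|_{L^\gamma}\le c\,\|z-z'\|_Z .\tag{4.1}$$

*If $\Pi(z-z')=\mathcal Sg$ with $g\in L^2(\Omega)$, then*

$$\|u_\alpha(z)-u_\alpha(z')\|_{L^\gamma}\le c\,\|g\|_{L^2}.\tag{4.2}$$

*If in the latter case $|u_a|,|u_b|\le b$ for a constant $b$, then also*

$$\|u_\alpha(z)-u_\alpha(z')\|_{L^2}\le c\,b^{1-\gamma/2}\,\|g\|_{L^2}^{\gamma/2}.\tag{4.3}$$

*Proof.* Let $v,w$ be as in Lemma 2.1, and put $\zeta=z-z'$ and $q=\mathcal Ew$. By that lemma, $vq\ge0$ in $\Omega$ and $\|q\|_{L^2}+\|\mathcal Sv\|_Y\le c\|\zeta\|_Y$. By (2.2),
$$Lq+v=L\mathcal E\zeta-\mathcal R\mathcal Sv\quad\text{in }\Omega .$$
The $L^2(\Omega)$-norm of the right-hand side is at most $c\|\zeta\|_Z$. Theorem 3.6 gives (4.1).

Applying (4.1) to $\Pi z$ and $\Pi z'$ gives (4.2). Finally, (4.3) follows from $|v|^2\le(2b)^{2-\gamma}|v|^\gamma$. ∎

**Remark 4.2.** By Chebyshev's inequality, (4.2) is a pointwise Lipschitz estimate on most of $\Omega$. For every $t>0$,
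$$|u_\alpha(z)-u_\alpha(z')|\le c\,t^{-1/\gamma}\|g\|_{L^2}\quad\text{outside a set of measure at most }t .$$
The proof uses only the monotonicity of $\partial j_x$. It therefore applies to any convex integrand for which (2.1) is the optimality condition.

If $u_a\le0\le u_b$ and $z\in Z$, the choice $z'=0$ shows that $u_\alpha(z)$ stays bounded in $L^\gamma$ as $\alpha\searrow0$. This holds even if $(\mathbf P_0)$ has no solution, in which case the $L^2$-norms are unbounded, cf. [23, Corollary 2.8].

### 4.2. The quasi-norm cannot be avoided

**Proposition 4.3.** *In Example 2.3 let $\Omega=(-1,1)$, $A=-d^2/dx^2$, $\alpha=\beta=0$ and $u_b=-u_a=1$. Then (4.2) fails for every $\gamma>1/2$, even with $z$ fixed and $g$ restricted to multiples of $\sin\pi x$.*

*Proof.* Put $s(x)=\sin\pi x$, $u=\operatorname{sign}x$, $p=x^2s$ and $z=\mathcal Su-p''$. The adjoint state of $u$ is $p$, so $u=u_0(z)$ by (2.1).

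For small $r>0$ let $v=2u\,\chi_{(-r,r)}$. The function $\mathcal Sv$ is odd, and hence vanishes at $0$ and $1$. The Green function of $(0,1)$ gives $|\mathcal Sv|\le\int_0^r2y\,dy=r^2$. Thus $\mathcal Kv$ vanishes at $0$ and $1$, and $|(\mathcal Kv)''|\le r^2$. It follows that $k=\mathcal Kv/s$ satisfies $|k|\le cr^2$ on $(0,1)$ and $|k'|\le cr^2$ on $(0,\frac12]$.

Set $g=\pi^4(r^2+k(r))\,s$ and $z'=z-\mathcal Sg$. For the target $z'$, the adjoint state of $u-v$ is odd. On $(0,1)$ it equals
$$p-\mathcal Kg+\mathcal Kv=s(x)\big(x^2-r^2+k(x)-k(r)\big).$$
For $x\le\frac12$ we have $|k(x)-k(r)|\le cr\,|x^2-r^2|$, and for $x>\frac12$ we have $|k(x)-k(r)|\le cr^2$. So for small $r$ the adjoint state has the sign of $x-r$ on $(0,1)$. By (2.1), $u-v=u_0(z')$.

Finally, $\|v\|_{L^\gamma}=2(2r)^{1/\gamma}$ and $\|g\|_{L^2}\le cr^2$. Letting $r\to0$ proves the claim. ∎

### 4.3. The Tikhonov error on closed manifolds

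Theorem 3.6 can also be used to compare a solution with its own translates. We do this on closed manifolds, which covers boundary control. For constant bounds and smooth targets, the power-type source condition of [23, Assumption 3.16] then holds automatically on all of $\Omega$.

**Corollary 4.4.** *Let Assumption 2.2.1 hold, and let $u_a,u_b$ be real constants. Suppose that $\Pi z=\mathcal Sf$ with $f\in H^s(\Omega)$ for some $s>0$. Then $u_0(z)$ lies in the range of $\mathcal K^{\nu/2}$ for some $\nu\in(0,1)$, and*
$$\|u_\alpha(z)-u_0(z)\|_{L^2}\le c\,\alpha^{\nu/2}\qquad\text{for all }\alpha>0 .$$
*Here $c$ may depend on $f$ and on the bounds.*

*Proof.* We may assume $s\le\min(1,2m)$. Let $u=u_0(z)$. Its adjoint state is $p=\mathcal K(f-u)\in H^{2m}(\Omega)$. By (3.9), in each coordinate cube $U$ we have
$$\tilde L(\chi p)+u=F:=f+Wp\in H^s(U).$$
Let $\tau_h$ be the translation by a small vector $h$. Put $q=\tau_h(\chi p)-\chi p$ and $v=\tau_hu-u$. Since $j_x$ does not depend on $x$, in any cube $U'$ compactly contained in $U$ we have
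$$vq\ge0,\qquad\tilde Lq+v=\tau_hF-F+[\tilde L,\tau_h](\chi p).$$
The commutator is $\tau_h$ followed by the operator with symbol $a(x,\xi)-a(x+h,\xi)$, where $a$ is the symbol of $\tilde L$. Its norm from $H^{2m}$ to $L^2$ is therefore at most $c|h|$. Also $\|q\|_{L^2}\le c|h|^s$.

Theorem 3.6 gives $\|v\|_{L^\gamma(U')}\le c|h|^s$. Since $v$ is bounded, $\|v\|_{L^2(U')}\le c|h|^{s\gamma/2}$. Hence $u\in H^{m\nu}(\Omega)$ for some $\nu\in(0,1)$. By interpolation, this space is the range of $\mathcal K^{\nu/2}$.

The rest is standard. For $e=u-u_\alpha(z)$, the optimality conditions give (cf. [23, Lemma 2.11])
$$X^2:=\|\mathcal Se\|_Y^2+\alpha\|e\|_{L^2}^2\le\alpha(u,e)\le c\,\alpha\|\mathcal Se\|_Y^\nu\|e\|_{L^2}^{1-\nu}\le c\,\alpha^{(1+\nu)/2}X .$$
Thus $\|e\|_{L^2}\le\alpha^{-1/2}X\le c\,\alpha^{\nu/2}$. ∎

## 5. A parameter choice rule

Morozov's principle cannot be applied to the residual of $(\mathbf P_\alpha)$, because this residual stays positive for non-attainable targets. Theorem 4.1 allows us to apply it before the constraints enter. For $\nu,\rho>0$ consider the class of targets
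$$Z_{\nu,\rho}=\{z\in Y:\ \Pi z=\mathcal Sf,\ f=\mathcal K^{\nu/2}w,\ \|w\|_{L^2}\le\rho\}.$$
This is a smoothness condition on $z$ that does not involve the bounds. Under Assumption 2.2.1, for instance, it amounts to a bound on $f$ in $H^{m\nu}(\Omega)$.

Given $z_\delta$ and $\delta>0$, we run the unconstrained Landweber iteration
$$f_0=0,\qquad f_{k+1}=f_k+\|\mathcal S\|^{-2}\mathcal S^\star(z_\delta-\mathcal Sf_k),$$
and define the filtered target by

$$k(\delta)=\min\{k\ge0:\ \|\mathcal Sf_k-\Pi z_\delta\|_Y\le2\delta\},\qquad\hat z_\delta=\mathcal Sf_{k(\delta)} .\tag{5.1}$$

This rule uses neither $\nu$ nor $\rho$ nor the constraints. We need the following classical result, see [9, Sections 4.3 and 6.1].

**Lemma 5.1.** *Let $z\in Z_{\nu,\rho}$, with $f$ as in the definition of this class, and let $\|z-z_\delta\|_Y\le\delta$. Then $k(\delta)$ is finite, and*
$$\|f_{k(\delta)}-f\|_{L^2}\le c_\nu\,\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}} .$$

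**Theorem 5.2.** *Let Assumption 2.2 hold, and let $\gamma$ be as in Theorem 4.1. Let $z\in Z_{\nu,\rho}$ with $\nu>0$, and let $\|z-z_\delta\|_Y\le\delta$. Suppose that $\alpha>0$, or that $\alpha=0$ and $u_a,u_b\in L^\infty(\Omega)$. Then*

$$\|u_\alpha(\hat z_\delta)-u_\alpha(z)\|_{L^\gamma}\le c_\nu\,\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}},\tag{5.2}$$

*where $c_\nu$ is independent of $\alpha$, $\beta$ and the bounds. For arbitrary bounds, if $u_0(z)$ exists, the right-hand side of (5.2) also bounds*
$$\limsup_{\alpha\searrow0}\|u_\alpha(\hat z_\delta)-u_0(z)\|_{L^\gamma}.$$

*Proof.* We have $\Pi(\hat z_\delta-z)=\mathcal S(f_{k(\delta)}-f)$. Hence (5.2) follows from (4.2) and Lemma 5.1.

If $u_0(z)$ exists, then $\|u_\alpha(z)\|_{L^2}\le\|u_0(z)\|_{L^2}$, and every weak limit point of $u_\alpha(z)$ for $\alpha\searrow0$ solves $(\mathbf P_0)$, cf. [23, Section 2.3]. By uniqueness, $u_\alpha(z)\to u_0(z)$ weakly, and by the norm bound also strongly in $L^2$. The triangle inequality for $\|\cdot\|_{L^\gamma}^\gamma$ gives the last claim. ∎

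For bounded constraints, (4.3) gives in addition the $L^2$ rate $\delta^{\gamma\nu/(2\nu+2)}$. We now show that the order in (5.2) cannot be improved.

**Theorem 5.3.** *Let $\mathcal S$ satisfy Assumption 2.2.1 or be as in Example 2.3. Let $\beta=0$, and let $u_a\le0\le u_b$ belong to $L^\infty(\Omega)$. Suppose that $u_a\le-\epsilon$ and $u_b\ge\epsilon$ on a non-empty open set, for some $\epsilon>0$. Let $\gamma\in(0,1)$ and $\nu,\rho>0$. Then there are $c,\delta_0>0$, which may depend on all these data, such that*
$$\sup\big\{\|\Phi(z_\delta)-u_0(z)\|_{L^\gamma}:\ z\in Z_{\nu,\rho},\ \|z-z_\delta\|_Y\le\delta\big\}\ge c\,\delta^{\frac\nu{\nu+1}}$$
*for every $\delta\in(0,\delta_0)$ and every map $\Phi:Y\to L^\gamma(\Omega)$.*

*Proof.* Take a non-zero smooth function $\phi$ with compact support in the open set, and within one chart if $\Omega$ is a manifold. For real $k\geq1$ put $e_k=\phi\cos(kx_1)$. Then $\|e_k\|_{H^s}\le c_sk^s$ for every real $s$. For large $k$, the quantity $\|e_k\|_{L^\gamma}$ is bounded away from zero. We claim that

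$$\|\mathcal Se_k\|_Y\le c\,k^{-m},\qquad\|\mathcal K^{-\nu/2}e_k\|_{L^2}\le c\,k^{m\nu}.\tag{5.3}$$

The first bound follows by duality, since $\mathcal S^\star$ maps $Y$ continuously into $H^m_{\rm loc}(\Omega)$. For the second, note that in both settings $\mathcal K^{-i}e_k=L^ie_k$ for all $i\in\mathbb N$. This function has norm at most $c_ik^{2mi}$, and the interpolation inequality for powers of $\mathcal K$ gives the claim.

Choose $k=(\rho/\delta)^{1/(m(\nu+1))}$ and $f=c_3\rho\,k^{-m\nu}e_k$. If $c_3>0$ is small, (5.3) shows that $\mathcal Sf\in Z_{\nu,\rho}$ and $\|\mathcal Sf\|_Y\le\delta$. For small $\delta$ the function $f$ is feasible, so $u_0(\mathcal Sf)=f$. Also $u_0(0)=0$.

The datum $z_\delta=0$ is compatible with both targets $0$ and $\mathcal Sf$, and
$$\|\Phi(0)\|_{L^\gamma}^\gamma+\|\Phi(0)-f\|_{L^\gamma}^\gamma\ge\|f\|_{L^\gamma}^\gamma\ge c\,\big(\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}\big)^\gamma .$$
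This proves the theorem. ∎

**Remark 5.4.** In Example 2.3, the class $Z_{\nu,\rho}$ imposes boundary conditions on the target. These can be avoided by using (4.1). Let $u_a,u_b\in L^\infty(\Omega)$, and let $z\in H^{2+s}(\Omega)$ with known $s>0$. Let $\hat z_\delta$ be the element of least $H^{2+s}$-norm within $L^2$-distance $\delta$ of $z_\delta$. Interpolation gives $\|\hat z_\delta-z\|_{H^2}=O(\delta^{s/(s+2)})$. By (4.1), $\|u_0(\hat z_\delta)-u_0(z)\|_{L^\gamma}$ is of the same order.

We do not know the largest admissible $\gamma$, nor the optimal rates in $L^2$. Parabolic and severely ill-posed problems are not covered by Assumption 2.2, and we have not treated discretization errors. A discrete version of Theorem 3.6 with constants independent of the mesh would be the natural next step.
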